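\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Pn}{\mathscr{P}_n(\mathcal{X})}
\newcommand{\es}{e_{\mathrm{s}}}
\newcommand{\ec}{e_{\mathrm{c}}}
\newcommand{\scs}{sc_{\mathrm{s}}}
\newcommand{\scc}{sc_{\mathrm{c}}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title[A short proof of operational duality]{A short proof of the operational
duality between source coding with quantum side information and c-q channel
coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

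\begin{abstract}
Cheng, Hanson, Datta and Hsieh showed that the optimal error exponent for
compressing a finite-alphabet i.i.d.\ source with quantum side information is
determined by the exponents of constant composition codes for the associated
c-q channel, up to corrections of order $(\log n)/n$ in rate and exponent. We
give a short proof of this theorem and of its fixed-type version, for every
blocklength $n$ and with the original constants. Within a type class, a code
for either task is turned into a random code for the other with no larger mean
error probability. Markov's inequality then gives both directions. Because the
proof never passes to the maximal error probability, it also yields an
operational duality for the strong converse exponents, which those authors
posed as an open question in 2018.
\end{abstract}
\maketitle

\section{Introduction}

Compression and transmission of data have been regarded as dual problems since
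Shannon \cite{Sha59}. The relation is especially concrete when the decompressor
holds side information, as in the problem of Slepian and Wolf \cite{SW73}.
Source sequences that receive the same label must be told apart by the side
information alone, so they form a code for the channel that produces it.

Ahlswede and Dueck \cite[Theorem~1]{AD82} turned this observation into a
relation between the optimal error exponents of the two classical tasks. For
quantum side information, Devetak and Winter \cite{DW03} found the optimal
compression rate by covering most of the typical set with disjoint channel
codes. Cheng, Hanson, Datta and Hsieh \cite{CHDH} then extended the
Ahlswede--Dueck theorem to the quantum setting, with explicit bounds at every
blocklength. For an i.i.d.\ source with distribution $P$ on a finite alphabet,
their \emph{operational duality} reads
\[
\es(n,R)\approx\min_Q\big[D(Q\|P)+\ec(n,H(Q)-R,Q)\big].
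\]
Here $\es$ is the source coding exponent, and $\ec$ is the exponent of codes of
constant composition $Q$ for the classical-quantum (c-q) channel that generates
the side information.

The proof in \cite{CHDH} follows \cite{AD82}, and it is the simplest earlier
proof known to us. In one direction, a channel code is expurgated to control its
maximal error. A covering lemma of Ahlswede \cite{Ahl80} supplies permuted
copies of the expurgated code that cover a type class. The cover is made into a
partition, and the error on each part is bounded by the maximal error. In the
other direction, two successive pigeonhole arguments locate a bin of the source
code that is both large and reliable. Covering by permuted codes is also the
tool in later classical work, such as \cite{CHJL15,WJ25}.

In this paper both directions come from one argument: \emph{turn the given code
into a random code for the other task, without increasing the mean error, and
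apply Markov's inequality.} Consider a type class with $N$ elements. Let
$s_Q(L)$ be the optimal error for compressing a uniform element of it to $L$
labels, and let $c_Q(M)$ be the optimal error of a channel code with $M$
codewords in it.
\begin{itemize}
\item Given a channel code, permute the source sequence at random until it
becomes a codeword, and send the number of attempts. The codeword reached is
uniformly distributed, so the mean error is the \emph{average} error of the
channel code. This gives
\[
c_Q(M)\ge\big(1-N\e^{-LM/N}\big)\,s_Q(L).
\]
\item Given a source code, use the bin of a random source sequence as a
codebook. The mean error is the error of the source code. This gives
\[
s_Q(L)\ge\big(1-L(M-1)/N\big)\,c_Q(M).
\]
\end{itemize}
In each case the prefactor is a lower bound on the probability that the random
code has an admissible size. The duality follows by substituting the rates and
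summing over types. The only results we quote are the standard counting bounds
for types.

Several ingredients are inherited. Labelling a sequence by the first permuted
codebook that contains it, and disregarding small bins, are part of the proof in
\cite{AD82,CHDH}. Our one union bound is the estimate that underlies Ahlswede's
lemma. Sampling until a target set is hit is von Neumann's rejection method
\cite{vN51}, and sending the index of the accepted sample is familiar from
channel simulation \cite{HJMR10}. What we add is the observation that the mean
error of this encoder can be computed exactly as long as the permutations are
left random. There is then no need to expurgate, to introduce the maximal error,
or to select a particular cover or bin.

Expurgation gives a useless bound when the error probability is close to one.
Without it, the same two constructions also relate the probabilities of
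success. This answers the question in \cite[Section~5]{CHDH} of whether the
strong converse exponents obey a duality based on code constructions at finite
$n$. The corresponding asymptotic identity was already known through entropic
formulas; see \cite[Eq.~(24)]{CHJL15} for the classical case and
\cite[Sections~4.4 and~5]{CHDH} for the quantum case.

Section~\ref{sec:tasks} defines the two tasks. Section~\ref{sec:duality} states
and proves the operational duality. Section~\ref{sec:sc}, which is not needed
for that proof, treats the strong converse exponents, and
Section~\ref{sec:disc} contains closing remarks.

\section{The information-theoretic tasks}\label{sec:tasks}

Throughout, $\cX$ is a finite alphabet with $|\cX|\ge2$, $P$ is a probability
distribution of full support on $\cX$, and $\{\rho^x\}_{x\in\cX}$ are density
operators on a Hilbert space $\mathcal{H}_B$. Fix a blocklength $n\ge1$, and
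write $\rho^{\bx}=\rho^{x_1}\otimes\dots\otimes\rho^{x_n}$ for $\bx\in\cX^n$.
Logarithms, the entropy $H$ and the relative entropy $D$ are in base $2$, and
$-\log0=+\infty$.

By a POVM we mean a family of positive operators whose sum is at most the
identity. Requiring equality would give the same optimal errors, because the
deficit can be added to any one outcome.

Let $\Pn$ be the set of types (empirical distributions) of sequences in $\cX^n$,
and let $T_Q^n$ be the set of sequences of type $Q$. Put $K:=(n+1)^{|\cX|-1}$.
The standard bounds \cite[Section~II]{Csi98} give
\begin{equation}\label{eq:types}
|\Pn|\le K,\qquad
\frac{2^{nH(Q)}}{K}\le|T_Q^n|\le2^{nH(Q)},\qquad
\frac{2^{-nD(Q\|P)}}{K}\le P^n(T_Q^n)\le2^{-nD(Q\|P)}.
\end{equation}

\subsection{Source coding with quantum side information}

A source code with $L$ labels consists of an encoder $\cE$, which maps source
sequences into $\{1,\dots,L\}$, and a POVM $\{\Pi^{(j)}_{\bx}\}_{\bx}$ for each
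label $j$. The nonempty sets $\cE^{-1}(j)$ are its \emph{bins}. Its error on the
sequence $\bx$ is $1-\Tr[\rho^{\bx}\Pi^{(\cE(\bx))}_{\bx}]$. We denote the
infimum of the mean error over all such codes by $s(L)$ when $\bx\sim P^n$, and
by $s_Q(L)$ when $\bx$ is uniform on $T_Q^n$. Both are non-increasing in $L$.

Conditioned on having type $Q$, the i.i.d.\ source is uniform on $T_Q^n$. Hence
\begin{equation}\label{eq:decomp}
s(KL)\le\sum_{Q\in\Pn}P^n(T_Q^n)\,s_Q(L)\le s(L).
\end{equation}
For the first inequality, send the type together with the label given by a code
for that type. For the second, restrict a code for $P^n$ to each type class.

At rate $R\ge0$ the number of labels is $L(R):=\lceil2^{nR}\rceil$, and the
error exponents are
\[
\es(n,R):=-\tfrac1n\log s(L(R)),\qquad \es(n,R,Q):=-\tfrac1n\log s_Q(L(R)).
\]

\subsection{Classical-quantum channel coding}

A code of constant composition $Q$ with $M$ messages for the channel
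$x\mapsto\rho^x$ consists of codewords $\bu_1,\dots,\bu_M\in T_Q^n$, not
necessarily distinct, and a POVM $\{\Lambda_m\}_{m=1}^M$. Its error is
$1-\frac1M\sum_m\Tr[\rho^{\bu_m}\Lambda_m]$, and $c_Q(M)$ denotes the infimum
over all such codes. At rate $R\in\mathbb{R}$ the number of messages is
$M(R):=\max\{1,\lfloor2^{nR}\rfloor\}$, and
\[
\ec(n,R,Q):=-\tfrac1n\log c_Q(M(R)).
\]
Thus a negative rate means a single message and an infinite exponent. Rounding
will be handled by the bounds
\begin{equation}\label{eq:round}
2^{nR}\le L(R)\le2\cdot2^{nR}\quad(R\ge0),\qquad
\tfrac12\,2^{nR}\le M(R)\le2^{nR}+1\quad(R\in\mathbb{R}).
\end{equation}

\section{Operational duality}\label{sec:duality}

The next two statements are Theorems~3.1 and~3.2 of \cite{CHDH}. They hold in
the setting of Section~\ref{sec:tasks}, with
\[
\delta_n:=\frac1n\log\big(2n\log|\cX|+1\big),\qquad
\delta_n':=(|\cX|+1)\frac{\log(n+1)}{n}.
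\]
Note that $2^{n\delta_n'}=(n+1)^2K\ge4K$.

\begin{theo}[Duality for an i.i.d.\ source]\label{thm:iid}
For all $n\ge1$ and $R\ge0$,
\begin{align}
\es(n,R+\delta_n+\delta_n')&\ge
\min_{Q\in\Pn}\big[D(Q\|P)+\ec(n,H(Q)-R,Q)\big]-\delta_n',
\label{eq:iid-lower}\\
\es(n,R)&\le
\min_{Q\in\Pn}\big[D(Q\|P)+\ec(n,H(Q)-R-\delta_n',Q)\big]+\delta_n'.
\label{eq:iid-upper}
\end{align}
\end{theo}

\begin{theo}[Duality at a fixed type]\label{thm:type}
For all $n\ge1$, $Q\in\Pn$ and $R\ge\delta_n$,
\[
\ec(n,H(Q)-R+\delta_n,Q)-\frac1n\le\es(n,R,Q)\le
\ec(n,H(Q)-R-\delta_n',Q)+\frac1n\log\Big(1+\frac1n\Big).
\]
\end{theo}

We derive both from a pair of inequalities in which no rates appear.

\begin{prop}\label{prop:main}
Let $Q\in\Pn$ and $N=|T_Q^n|$. For all integers $L,M\ge1$,
\begin{align}
c_Q(M)&\ge\big(1-N\e^{-LM/N}\big)\,s_Q(L),\label{eq:A}\\
s_Q(L)&\ge\big(1-L(M-1)/N\big)\,c_Q(M).\label{eq:B}
\end{align}
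\end{prop}

Each is an instance of Markov's inequality, $\mathbb{E}Y\ge y\Pr[Y\ge y]$ for
$Y\ge0$. Section~\ref{sec:c2s} proves \eqref{eq:A} and the two lower bounds on
$\es$. Section~\ref{sec:s2c} proves \eqref{eq:B} and the two upper bounds.

\subsection{Source codes from channel codes}\label{sec:c2s}

A permutation $\pi$ of the $n$ positions acts on sequences, and the unitary
$V_\pi$ that permutes the tensor factors accordingly satisfies
$V_\pi\rho^{\bx}V_\pi^\dagger=\rho^{\pi\bx}$. A decoder who knows $\pi$ can
therefore turn the side information of $\bx$ into the channel output for
$\pi\bx$. The encoder only has to name a permutation for which $\pi\bx$ is a
codeword.

\begin{proof}[Proof of \eqref{eq:A}]
Take any channel code of composition $Q$ with $M$ messages and error
$\varepsilon$. Index its POVM by sequences, setting
$\Lambda_{\bu}:=\sum_{m:\bu_m=\bu}\Lambda_m$ and
$\varepsilon(\bu):=1-\Tr[\rho^{\bu}\Lambda_{\bu}]$ for $\bu\in T_Q^n$. Let
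$C\subseteq T_Q^n$ be the set of codewords, enlarged arbitrarily to size
$\min\{M,N\}$ if there are repetitions. Since
$\sum_{\bu\in C}(1-\varepsilon(\bu))=M(1-\varepsilon)$ and $|C|\le M$, the mean
of $\varepsilon(\bu)$ over $C$ is at most $\varepsilon$.

Draw independent uniform permutations $\pi_1,\pi_2,\dots$, and define an encoder
and decoding POVMs on $T_Q^n$ by
\[
J(\bx):=\min\{j:\pi_j\bx\in C\},\qquad
\Pi^{(j)}_{\bx}:=V_{\pi_j}^\dagger\Lambda_{\pi_j\bx}V_{\pi_j}.
\]
The error of this source code on $\bx$ is $\varepsilon(\pi_{J(\bx)}\bx)$. For
fixed $\bx$, the sequences $\pi_j\bx$ are independent and uniform on $T_Q^n$, so
\begin{equation}\label{eq:hit}
\Pr\big[J(\bx)=j,\ \pi_j\bx=\bu\big]=\frac1N\Big(1-\frac{|C|}{N}\Big)^{j-1}
\qquad(j\ge1,\ \bu\in C).
\end{equation}
Thus $J(\bx)$ is almost surely finite, and $\pi_{J(\bx)}\bx$ is uniform on $C$.
The error probability $Y:=\frac1N\sum_{\bx}\varepsilon(\pi_{J(\bx)}\bx)$ of the
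source code therefore has $\mathbb{E}Y\le\varepsilon$.

Whenever $J(\bx)\le L$ for all $\bx$, this is a code with $L$ labels, and so
$Y\ge s_Q(L)$. For each $\bx$ we have
$\Pr[J(\bx)>L]=(1-|C|/N)^L\le\e^{-LM/N}$, the probability being zero if
$M\ge N$. Markov's inequality and the union bound give
\[
\varepsilon\ge\mathbb{E}Y\ge s_Q(L)\Pr\big[J(\bx)\le L\text{ for all }\bx\big]
\ge s_Q(L)\big(1-N\e^{-LM/N}\big).
\]
Taking the infimum over channel codes proves \eqref{eq:A}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:iid}
and~\ref{thm:type}]
Let $R\ge0$, $L=L(R+\delta_n)$, $M=M(H(Q)-R)$ and $t=n\log|\cX|\ge1$. By
\eqref{eq:types} and \eqref{eq:round}, $LM/N\ge\frac12 2^{n\delta_n}=t+\frac12$.
Since $N\le2^t$,
\begin{equation}\label{eq:eta}
N\e^{-LM/N}\le\e^{-1/2}(2/\e)^t\le2\e^{-3/2}<\tfrac12.
\end{equation}
So \eqref{eq:A} gives $s_Q(L)\le2c_Q(M)$. This is the lower bound of
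Theorem~\ref{thm:type} at rate $R+\delta_n$.

Insert this bound for every $Q$ into \eqref{eq:decomp}. By \eqref{eq:types},
\[
s(KL)\le2K\max_{Q\in\Pn}2^{-n[D(Q\|P)+\ec(n,H(Q)-R,Q)]}.
\]
As $2K\le2^{n\delta_n'}$ and
$KL\le2K\,2^{n(R+\delta_n)}\le L(R+\delta_n+\delta_n')$, we obtain
\eqref{eq:iid-lower}.
\end{proof}

\begin{remark}
Keeping the first bound in \eqref{eq:eta} replaces the term $1/n$ in
Theorem~\ref{thm:type} by one that is exponentially small in $n$.
\end{remark}

\subsection{Channel codes from source codes}\label{sec:s2c}

A bin of a source code on $T_Q^n$, decoded with the POVM of its label, is a
channel code of composition $Q$. Each sequence has the same error in this
channel code as in the source code. We let the source choose the bin.

\begin{proof}[Proof of \eqref{eq:B}]
Take any source code on $T_Q^n$ with $L$ labels and error $\varepsilon$. Let $S$
be the bin of a uniformly random sequence, and let $Y$ be the mean error of the
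sequences in $S$. A bin is chosen with probability proportional to its size, so
$\mathbb{E}Y=\varepsilon$.

Whenever $|S|\ge M$, the $M$ sequences of $S$ with the smallest errors form a
channel code with error at most $Y$, and so $Y\ge c_Q(M)$. The bins with fewer
than $M$ elements contain at most $L(M-1)$ sequences in total. Markov's
inequality gives
\[
\varepsilon=\mathbb{E}Y\ge c_Q(M)\Pr\big[|S|\ge M\big]
\ge c_Q(M)\big(1-L(M-1)/N\big).
\]
Taking the infimum over source codes proves \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:iid}
and~\ref{thm:type}]
Let $R\ge0$, $L=L(R)$ and $M=M(H(Q)-R-\delta_n')$. By \eqref{eq:types} and
\eqref{eq:round},
\[
\frac{L(M-1)}{N}\le2K\,2^{-n\delta_n'}=\frac{2}{(n+1)^2}\le\frac1{n+1}.
\]
So \eqref{eq:B} gives $s_Q(L)\ge\frac{n}{n+1}c_Q(M)$, which is the upper bound
of Theorem~\ref{thm:type}.

Keep a single term of the sum in \eqref{eq:decomp}. By \eqref{eq:types}, for
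every $Q\in\Pn$,
\[
s(L)\ge P^n(T_Q^n)\,s_Q(L)\ge
\frac1{2K}\,2^{-n[D(Q\|P)+\ec(n,H(Q)-R-\delta_n',Q)]}.
\]
As $2K\le2^{n\delta_n'}$, we obtain \eqref{eq:iid-upper}. This completes the
proof of both theorems.
\end{proof}

\section{Strong converse operational duality}\label{sec:sc}

The strong converse exponents $\scs(n,R)$, $\scs(n,R,Q)$ and $\scc(n,R,Q)$ are
defined like the error exponents, with the optimal success probabilities $1-s$,
$1-s_Q$ and $1-c_Q$ in place of $s$, $s_Q$ and $c_Q$. The constructions of
Section~\ref{sec:duality} relate them without any shift in the rate.

\begin{theo}[Duality of the strong converse exponents]\label{thm:sc}
In the setting of Section~\ref{sec:tasks}, let $Q\in\Pn$ and $N=|T_Q^n|$. For
all integers $L,M\ge1$,
\begin{equation}\label{eq:ratio}
1-\e^{-LM/N}\le\frac{1-s_Q(L)}{1-c_Q(M)}\le1+\frac{L(M-1)}{N}.
\end{equation}
Consequently, for all $n\ge1$ and $R\ge0$,
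\begin{align}
\big|\scs(n,R,Q)-\scc(n,H(Q)-R,Q)\big|&\le\delta_n',\label{eq:sc-type}\\
\Big|\scs(n,R)-\min_{Q\in\Pn}\big[D(Q\|P)+\scc(n,H(Q)-R,Q)\big]\Big|
&\le2\delta_n'.\label{eq:sc-iid}
\end{align}
\end{theo}

\begin{proof}
Guessing shows that $1-c_Q(M)\ge1/M$, so the ratio is defined.

For the lower bound in \eqref{eq:ratio}, start from a channel code with $M$
messages and error $\varepsilon$. Use the source code of Section~\ref{sec:c2s},
but send $\min\{J(\bx),L\}$. By \eqref{eq:hit}, the uniform element
$\pi_{J(\bx)}\bx$ of $C$ is independent of $J(\bx)$. The mean success
probability on each $\bx$ is therefore at least
\[
\Pr[J(\bx)\le L]\,(1-\varepsilon)\ge(1-\e^{-LM/N})(1-\varepsilon).
\]
Every realization is a code with $L$ labels, so $1-s_Q(L)$ is at least this
large. Now optimize over the channel code.

For the upper bound, let $S$ be a bin of a source code with $L$ labels. The
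success probabilities of the sequences in $S$ sum to at most
$\max\{|S|,M\}\,(1-c_Q(M))$. For $|S|\ge M$ this was shown in
Section~\ref{sec:s2c}. For $|S|<M$, extend $S$ to a code with $M$ messages by
adding arbitrary codewords of type $Q$ with zero POVM elements. Use
$\max\{|S|,M\}\le|S|+M-1$, sum over the bins, and divide by $N$. This proves
\eqref{eq:ratio}.

Next take $L=L(R)$ and $M=M(H(Q)-R)$. By \eqref{eq:types} and \eqref{eq:round},
$LM/N\ge\frac12$ and $L(M-1)/N\le2K$. Since $1-\e^{-1/2}>\frac13$, the ratio in
\eqref{eq:ratio} lies in $[\frac13,3K]$. As $3K\le2^{n\delta_n'}$, this gives
\eqref{eq:sc-type}.

Finally,
\[
\max_{Q}P^n(T_Q^n)\big(1-s_Q(L)\big)\le1-s(L)
\le\sum_{Q}P^n(T_Q^n)\big(1-s_Q(L)\big).
\]
The first inequality holds because a code for one type class can be extended
arbitrarily to $\cX^n$, and the second follows from \eqref{eq:decomp}. By
\eqref{eq:types}, the ratio of $1-s(L)$ to
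$\max_Q2^{-n[D(Q\|P)+\scc(n,H(Q)-R,Q)]}$ thus lies in $[\frac1{3K},3K^2]$, which
gives \eqref{eq:sc-iid}.
\end{proof}

\section{Discussion}\label{sec:disc}

The operational duality rests on two facts about uniform distributions. A
uniform sequence is uniform within its bin, and the first of a series of
independent uniform sequences to fall in a codebook is uniform on that codebook.
Both facts preserve the average error, which is why one argument handles small
error probabilities and small success probabilities alike.

The product form of the states enters only through the identity
$V_\pi\rho^{\bx}V_\pi^\dagger=\rho^{\pi\bx}$. Proposition~\ref{prop:main} and
\eqref{eq:ratio} therefore hold, with the same proofs, for any family of $N$
states that is unitarily covariant under a finite group acting transitively on
the index set.

The paper \cite{CHDH} also proves entropic bounds on the exponents, and exact
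identities between the entropic quantities in those bounds. These are separate
results, which we have neither used nor reproved.

\end{document}
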